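\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lrho}{\underline{\rho}}
\newcommand{\urho}{\overline{\rho}}
\newcommand{\Dbar}{\overline{D}_\star}
\newcommand{\UCB}{\mathrm{UCB}}

\title{The Exact Price of Adaptivity for Clipped Models with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kreisler, Carmon and Hinder showed that clipping a model's output lets stochastic convex optimization adapt to an unknown Lipschitz constant and an unknown distance to the optimum at once. Their sample complexity is optimal when the model is uniformly Lipschitz. Under a second-moment bound, their guarantee loses logarithmic factors and needs a range for each parameter. We remove both the factors and the ranges. If the model's Jacobian has a bounded $p$-th moment for some $p\in(1,2]$, our method attains the optimal known-parameter sample complexity with no information about the moment bound, the distance, or $p$. We also determine the expected first-order query complexity up to a constant factor. There, the only cost of adaptivity is a double logarithm of the distance range, added to the usual $\ln(1/\delta)$.
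\end{abstract}

\section{Introduction}

We consider stochastic convex optimization (SCO) problems in which a model $m$ makes a prediction and a $1$-Lipschitz loss $h$ scores it:
\[
\min_{x\in\X}F(x),\qquad F(x)=\E_{s\sim\mathcal P}f(x;s),\qquad f(x;s)=h(m(x;s);s).
\]
Let $L^2$ bound the second moment of the model's Jacobian, and let $D_\star$ be the distance from the initial point to a minimizer. When both are known, the best error achievable from $N$ samples with probability $1-\delta$ is of order $LD_\star\sqrt{\ln(1/\delta)/N}$. When they are known only up to factors $\ell$ and $\rho$, every method that returns a point of $\X$ loses a factor $\Omega(\min\{\ell,\rho\})$, unless its error is already trivial \cite{CH24}.

Kreisler, Carmon and Hinder \cite{KCH} avoid this loss by returning a point together with a threshold at which its predictions are clipped. Their main theorem \cite[Theorem 1]{KCH} attains the known-parameter rate provided $L$ bounds the Jacobian at \emph{every} point and for \emph{every} sample. The lower bound above is most severe under a second-moment bound, and for that case they prove \cite[Corollary 1]{KCH}
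\begin{equation}\label{eq:old}
O\Big(LD_\star\sqrt{\tfrac{\ln(\tilde a/\delta)\ln\tilde a}{N}}\Big)
=O\Big(LD_\star\sqrt{\tfrac{\ln(\tilde a/\delta)\ln\tilde a\,\ln\ell\,\ln\rho}{T}}\Big).
\end{equation}
Here $T$ counts model and gradient evaluations, $\tilde a$ is polylogarithmic in $\ell$, $\rho$ and $N$, and the ranges of both parameters are inputs. This leaves open whether adaptivity has any statistical cost under heavy tails, and how much computation it requires.

\subsection*{Our contributions}

We assume only that the Jacobian has $p$-th moment at most $L^p$, for an unknown $p\in(1,2]$, at each point within distance $O(D_\star)$ of the initialization. Our methods return a single point and a single threshold, as in \cite{KCH}.

Our main result (Theorem~\ref{thm:sample}) is that adaptivity has no statistical cost. In Euclidean geometry, a method whose only inputs are $N$ and $\delta$ has error
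\[
O\big(LD_\star(\ln(1/\delta)/N)^{1-1/p}\big).
\]
For the $\ell_1$ norm, $\ln(d/\delta)$ replaces $\ln(1/\delta)$. The case $p=2$ extends \cite[Theorem 1]{KCH} from uniformly Lipschitz to second-moment-Lipschitz models, with the same rate, in both geometries for which that theorem is instantiated. Even for Lipschitz models it is stronger, since a local root mean square replaces the worst-case constant.

Our second result (Theorem~\ref{thm:query}) is a first-order method that makes $T$ queries in expectation and has error
\[
O\big(LD_\star((\ln\ln\rho+\ln(1/\delta))/T)^{1-1/p}\big).
\]
It needs no information about $L$ or $p$. Both displayed rates are optimal for every $p$ (Propositions~\ref{prop:lbN} and~\ref{prop:lbT}). As a by-product, we close the gap between $\sqrt{\ln\ln\rho}$ and $\ln\ln(\rho T)$ in the constant-probability price of adaptivity for ordinary SCO with a known Lipschitz constant \cite[Table 1]{CH24}.

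Two qualifications apply to the comparison with \eqref{eq:old}. First, we assume that each $f(\cdot;s)$ is convex, as do \cite{CH24} and \cite[Theorem 1]{KCH}, while \eqref{eq:old} needs only convexity of $F$. Second, with a deterministic query budget our bound is optimal only for constant $\delta$ (Corollary~\ref{cor:cap}). The sample budget in Theorem~\ref{thm:sample} is deterministic. We have not optimized constants.

\subsection*{Paper outline}

Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and the setting. Section~\ref{sec:query} gives the first-order method, Section~\ref{sec:sample} the sample-optimal method, and Section~\ref{sec:lower} the lower bounds. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Parameter-free methods}
Carmon and Hinder \cite{CH22} tune SGD by bisection and obtain a double-logarithmic dependence on $\rho$. Lawrence et al.\ \cite{Law} remove $\rho$ from the sample complexity when the Lipschitz constant is known. They estimate a radius by norm-regularized empirical risk minimization, and we use the same device. Zhao et al.\ \cite{Zhao} study parameter-free grid search without the model--loss structure. That structure, and clipping around the initial model, come from \cite{KCH}.

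\paragraph{Heavy tails}
Zhang and Cutkosky \cite{ZC} adapt to the distance, up to logarithms, when the moment bound and $p$ are known. Liu \cite{Liu} shows that AdaGrad adapts in expectation to the moment bound and $p$ when the diameter is known; Section~\ref{sec:query} uses his observation. Replacing convex losses by Lipschitz extensions is classical, and Lowy \cite{Lowy} applies it to private heavy-tailed optimization.

\paragraph{Lower bounds}
The obstruction to adapting to both parameters appears in \cite{CH24,AK,KJ}. Carmon and Hinder \cite[Theorem 2]{CH24} also derive a $\sqrt{\ln\ln\rho}$ lower bound for stochastic gradient methods from noisy binary search. Proposition~\ref{prop:lbT} adapts their construction.

\paragraph{Model selection}
The selection rules of \cite{Law,KCH} penalize a validation loss and take a union bound over a grid, which produces $\tilde a$ in \eqref{eq:old}. We instead scan the scales in order, as in Lepski's method \cite{Lep}. We avoid the union bound by the principle of fixed-sequence testing (see, e.g., \cite{LTT}): only the first false hypothesis in the order has to be caught.

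\paragraph{Noisy search and certificates}
Our search is the backtracking walk of Feige et al.\ \cite{FRPU} and Karp and Kleinberg \cite{KK}; see also \cite{GP}. We include a proof because our coin biases need not be monotone. Repeating a cheap search until its result is verified appears in \cite{GX}. Lower bounds on the optimal value computed from an SGD run go back at least to \cite{LNS}.

\section{Notation}\label{sec:notation}

Let $\X\subseteq\R^d$ and $\Y\subseteq\R^{d'}$ be closed and convex, with norms $\|\cdot\|$ and $\|\cdot\|_\Y$, and let $\|\cdot\|_*$ be the dual of $\|\cdot\|$. We place the initial point at $0\in\X$ and write $\X_R=\{x\in\X:\|x\|\le R\}$. Subtracting $h(m(0;s);s)$ from the loss changes no optimality gap, so in the upper bounds we take $f(0;s)=0$. We write $\ln_+t=\ln(e+t)$. All selections are taken to be measurable, and $O(\cdot)$ hides only universal constants.

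\begin{assumption}\label{as:1}
For every $s$, the maps $m(\cdot;s):\X\to\Y$ and $h(\cdot;s):\Y\to\R$ are differentiable, $\nabla h(\cdot;s)$ has dual norm at most $1$, and $f(\cdot;s)$ is convex. The function $F$ is finite and attains its minimum $F_\star$. We let $x_\star$ be a minimizer of least norm and $D_\star=\|x_\star\|$.
\end{assumption}

We use differentiability only for the chain rule and for integration along segments. So when $m$ is linear and $h$ is convex, a subgradient may replace $\nabla h$.

Let $J(x;s)$ be the operator norm of $\nabla m(x;s)$, and set
\[
\bar J(x;s)=\int_0^1J(tx;s)\,dt,\qquad Z(x;s)=\|m(x;s)-m(0;s)\|_\Y .
\]
Then $\|\nabla f(x;s)\|_*\le J(x;s)$ and $|f(x;s)|\le Z(x;s)\le\|x\|\bar J(x;s)$.

\begin{assumption}\label{as:2}
There are $p\in(1,2]$ and $L,D>0$, all unknown to the method, such that $D\ge D_\star$ and $\E J(x;s)^p\le L^p$ for every $x\in\X_{8D}$.
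\end{assumption}

For $c\ge0$, the clipped model $m_c(x;s)$ equals $m(x;s)$ if $Z(x;s)\le c$. Otherwise it is a point of $\Y$ within distance $c$ of $m(0;s)$, given by any fixed function of $m(x;s)$, $m(0;s)$ and $c$. Let $f_c(x;s)=h(m_c(x;s);s)$ and $F_c(x)=\E f_c(x;s)$. At every $(x,s)$,
\begin{equation}\label{eq:clip}
|f_c|\le\min\{Z,c\},\qquad |f_c-f|\le2Z\,\ind{Z>c}.
\end{equation}
A method returns a pair $(x,c)$, and its error is $F_c(x)-F_\star$.

For $v_1,\dots,v_k\in[-c,c]$ and $b>0$ we define an upper confidence bound in the style of Catoni \cite{Cat},
\[
\UCB_b(v;c)=\frac1k\Big(2bc+\sum_{i=1}^k\Big(v_i+\frac{v_i^2}{2c}\Big)\Big),
\]
with value $0$ when $c=0$. Finally, each of our methods has an effective sample size $n$, and in its analysis we write
\[
\Lambda=Ln^{1/p-1}.
\]

\section{A first-order method with optimal query complexity}\label{sec:query}

In this section $\|\cdot\|$ is Euclidean. The method receives $0<\lrho\le\urho$ with $D_\star\le\urho$. We set
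\[
\Dbar=\max\{D_\star,\lrho\},\qquad \beta=\ln\big(\ln_+(\urho/\lrho)/\delta\big),
\]
and we take $D\ge\Dbar$ in Assumption~\ref{as:2}.

A \emph{query} draws a fresh, hidden sample $s$. It reveals $m(0;s)$, $m(x;s)$ and $\nabla m(x;s)$ at one chosen $x$, and then $\nabla h(y;s)$ at one chosen $y$. One query can return $\nabla f(x;s)$. It can instead return
\[
\hat f_c(x;s)=\langle\nabla h(y_0+\theta(y_1-y_0);s),\,y_1-y_0\rangle,\qquad y_0=m(0;s),\quad y_1=m_c(x;s),
\]
where $\theta$ is uniform on $[0,1]$ and $c=\infty$ means no clipping. The mean of $\hat f_c$ over $\theta$ is $f_c$, and $|\hat f_c|\le\min\{Z,c\}$.

\subsection{Two certificates that need no moment bound}

To decide whether a radius is too small, we compare an upper bound on the loss achieved at twice that radius with a lower bound at the radius itself. Fix an integer $n\ge1$ and let $M=300$. Below, ``SGD'' means $n$ steps of adaptive SGD on $\X_R$ (Appendix~\ref{app:known}), with samples $s_t$, iterates $x_t$, and $\Gamma=(\sum_t\|\nabla f(x_t;s_t)\|^2)^{1/2}$. Every call to one of the following routines uses $O(n)$ fresh queries.

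\begin{itemize}
\item $\mathrm{Cand}(R)$. Run SGD and let $x$ be the average iterate. Compute $(\sum_{i=1}^nZ(x;s_i)^2)^{1/2}$ on each of $M$ new batches of $n$ samples, and let $c$ be the largest value. Return $(x,c)$.
\item $\mathrm{Up}(x,c)$. Return $\UCB_5(v;c)$, where $v_i=\hat f_c(x;s_i)$ for $n$ new samples.
\item $\mathrm{Low}(R)$. A \emph{trial} runs SGD, draws further samples $s'_1,\dots,s'_n$, and records $d_t=\hat f_\infty(x_t;s'_t)$ and $\sigma=(\sum_t(Z(x_t;s_t)+Z(x_t;s'_t))^2)^{1/2}$. Let $\bar\sigma$ be the largest $\sigma$ in $M$ trials. Run one more trial and return its value of $\frac1n(\sum_td_t-3R\Gamma-M\bar\sigma)$.
\end{itemize}

Let $\varphi(R)=\inf_{\X_R}F$. This function is convex and nonincreasing.

\begin{lemma}\label{lem:cert}
Let $\gamma=2\cdot10^7\Lambda$. Each of the following holds with probability at least $0.99$.
\begin{enumerate}
\item[(a)] For fixed $R\ge D_\star$: $\mathrm{Low}(R)\le F_\star+\gamma D_\star$.
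\item[(b)] For fixed $R\le8D$: $\mathrm{Low}(R)\ge\varphi(R)-\gamma R$.
\item[(c)] For fixed $(x,c)$: $\mathrm{Up}(x,c)\ge F_c(x)$.
\item[(d)] For fixed $R\le8D$: $\mathrm{Up}(\mathrm{Cand}(R))\le\varphi(R)+\gamma R$.
\end{enumerate}
\end{lemma}

The slack in (a) is proportional to $D_\star$ however large $R$ is. A candidate that beats $\mathrm{Low}(R)$ is therefore good even if the search has greatly overshot the optimum.

\subsection{Searching for the radius}

Let $K=\max\{1,\lceil\log_2(\urho/\lrho)\rceil\}$ and $R_k=2^k\lrho$, with the convention $\mathrm{Low}(R_{-1})=+\infty$. For $0\le k\le K$ and a pair $z=(x,c)$, define two random experiments:
\begin{align*}
\text{\emph{coin} $k$ is heads if }\quad&\mathrm{Up}(\mathrm{Cand}(R_k))\le\mathrm{Low}(R_{k-1});\\
\text{\emph{audit} $(k,z)$ is heads if }\quad&\mathrm{Up}(z)\le\min\{\mathrm{Low}(R_{k-1}),\ \mathrm{Up}(\mathrm{Cand}(R_k))\}.
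\end{align*}
Let $\pi_k$ and $q_k(z)$ be their probabilities of heads. Thus $\pi_0=1$. We add a coin $K+1$ with $\pi_{K+1}=0$.

\begin{lemma}\label{lem:sound}
Let $0\le k\le K$ and $j\in\{k,k+1\}$. If $q_k(x,c)>0.03$ and $\pi_j<0.98$, then $F_c(x)\le F_\star+7\gamma\Dbar$.
\end{lemma}

\begin{lemma}\label{lem:search}
Given any coins with $\pi_0=1$ and $\pi_{K+1}=0$, a procedure with $O(\ln(K+1))$ flips returns $0\le k\le K$ and $j\in\{k,k+1\}$ such that, with probability at least $1/60$, both $\pi_k\ge0.4$ and $\pi_j\le0.6$.
\end{lemma}

\begin{algo}[Search and audit]\label{alg:query}
Let $B=\lceil600\ln(1200/\delta)\rceil$. Repeat the following round until it returns.
\begin{enumerate}
\item Obtain $(k,j)$ from Lemma~\ref{lem:search}, and let $z=\mathrm{Cand}(R_k)$.
\item Flip audit $(k,z)$ and coin $j$, each $B$ times.
\item Return $z$ if the audit shows at least $0.06B$ heads and the coin shows at most $0.8B$.
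\end{enumerate}
A round makes at most $C_0n\beta$ queries for a universal $C_0$. Given a budget $T$, use $n=\lfloor T/(1200C_0\beta)\rfloor$. If $n=0$, return $(0,0)$ at once.
\end{algo}

\subsection{The guarantee}

\begin{theorem}\label{thm:query}
Let $\delta\in(0,\frac12]$ and let Assumptions~\ref{as:1} and~\ref{as:2} hold. Algorithm~\ref{alg:query} makes at most $T$ queries in expectation, and with probability at least $1-\delta$ its output satisfies
\[
F_c(x)-F_\star\le O\big(L\Dbar(\beta/T)^{1-1/p}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:cap}
A variant that never makes more than $T$ queries has error $O\big(L\Dbar(\beta\ln(1/\delta)/T)^{1-1/p}\big)$ with probability at least $1-2\delta$.
\end{corollary}

\paragraph{Proof outline (details in Appendix~\ref{app:query}).}
With constant probability, the search finds a crossing and the candidate drawn there passes the audit. The expected number of rounds is therefore constant. Only the audit needs high confidence, so the costs $\ln K$ and $\ln(1/\delta)$ add.

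\medskip
Corollary~\ref{cor:cap} also applies to ordinary SCO with convex $L$-Lipschitz sample functions and known $L$. Take $\Y=L\X$, $m(x;s)=Lx$ and $h(y;s)=f(y/L;s)$. A query is then one stochastic gradient, and a clipped model is just another point of $\X$. With $p=2$, the price of adaptivity is $O(\sqrt{\ln(\ln_+\rho/\delta)})$. The upper bound recorded in \cite[Table 1]{CH24} is $O(\ln(\ln(\rho T)/\delta))$, and for constant $\delta$ ours matches \cite[Theorem 2]{CH24}.

\section{A parameter-free method with optimal sample complexity under heavy tails}\label{sec:sample}

We now allow a general norm. Let $\omega$ be continuous and $1$-strongly convex on its unit ball, with $\max\omega-\min\omega\le\kappa/2$ for some $\kappa\ge1$. One can take $\kappa=1$ for $\ell_2$ and $\kappa=O(\ln_+d)$ for $\ell_1$. We draw three independent batches $S_1,S_2,S_3$ of $N$ samples each, and set
\[
b=\kappa+\ln(22/\delta),\qquad n=N/b .
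\]

The method of \cite[Theorem 1]{KCH} discards samples with large $\sup_xJ(x;s)$, a quantity that Assumption~\ref{as:2} does not control. We instead build one candidate for each guess $\lambda$ of $\Lambda$, and then select among the guesses.

\subsection{One candidate for each scale}

For $G>0$, keep only the tangent planes of $f(\cdot;s)$ with slope at most $G$:
\[
\tilde f(x;s)=\sup\{f(y;s)+\langle\nabla f(y;s),x-y\rangle:\ y\in\X,\ \|\nabla f(y;s)\|_*\le G\},
\]
with $\tilde f(\cdot;s)=0$ if there are none. Let $f^G(x;s)=\tilde f(x;s)-\tilde f(0;s)$. This function is convex and $G$-Lipschitz on $\R^d$. For a batch $S$, let $\hat\phi_S(r)=\min_{x\in\X_r}\frac1N\sum_{s\in S}f^G(x;s)$.

Given $\lambda>0$, set $G=n\lambda$ and proceed as follows.
\begin{enumerate}
\item Let $\hat r$ be the least minimizer of $\hat\phi_{S_1}(r)+75\lambda r$ over $r\ge0$, or $0$ if there is none. Let $R=2\hat r$.
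\item Run dual averaging (Appendix~\ref{app:known}) on $\X_R$ with step size $R/G$ and the losses $f^G(\cdot;s)$, $s\in S_2$. Let $x$ be the average iterate, and let $c=G\|x\|$.
\item Compute the \emph{score} $V=\UCB_b\big((f_c(x;s))_{s\in S_3};c\big)+2\lambda\|x\|$.
\end{enumerate}

When the guess is large enough, the score tracks the nondecreasing function
\[
\Psi(\lambda)=\min_{u\in\X}\{F(u)+\lambda\|u\|\}.
\]

\begin{proposition}\label{prop:sandwich}
If $\lambda\ge e\Lambda$, then $\Psi(\lambda)\le V\le\Psi(100\lambda)$ with probability at least $1-18(\Lambda/\lambda)^b$.
\end{proposition}

\subsection{Selecting the scale}

For $j\in\mathbb Z$, let $x_j,c_j,V_j$ be the results for $\lambda_j=100^j$. All guesses use the same three batches.

\begin{algo}[Descend until the score rises]\label{alg:sample}
Let $a_1\ge\dots\ge a_N$ be the values $\|\nabla f(0;s)\|_*$ for $s\in S_1$.
\begin{enumerate}
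\item If $n<4$, return $(0,0)$. Let $\hat a=a_{\lfloor3b\rfloor+1}$. If $\hat a=0$, return $(0,0)$.
\item Let $j$ be the least integer with $\lambda_j\ge a_1$.
\item While $n\lambda_j>\hat a$ and $V_{j-1}\le V_j$, decrease $j$ by one.
\item Return $(x_j,c_j)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:sample}
Let $\delta\in(0,1)$ and let Assumptions~\ref{as:1} and~\ref{as:2} hold. Algorithm~\ref{alg:sample} uses $3N$ samples, and with probability at least $1-\delta$ its output satisfies
\[
F_c(x)-F_\star\le3\cdot10^4\,LD_\star\Big(\frac{\kappa+\ln(22/\delta)}{N}\Big)^{1-1/p}.
\]
\end{theorem}

\paragraph{Proof outline (details in Appendix~\ref{app:sample}).}
Let $j_\star$ be the least index with $\lambda_{j_\star}\ge e\Lambda$. The failure probabilities in Proposition~\ref{prop:sandwich} form a geometric series over $j\ge j_\star$. On these levels the scores interlace with $\Psi$, in the sense that $V_j\le\Psi(\lambda_{j+1})\le V_{j+1}$, so the descent cannot stop above $j_\star$. Below $j_\star$ we know nothing about the candidates, and infinitely many may be bad. However, the first bad candidate is determined by $S_1$ and $S_2$. Because it is clipped, its score is a valid upper confidence bound whatever its tails. This one bound stops the descent before it reaches any bad candidate.

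\section{Matching lower bounds}\label{sec:lower}

Both bounds use $\X=\Y=\R$, a linear model with $\E J^p=L^p$, and piecewise linear convex losses. Here $\nabla h$ is the right derivative. The proofs are in Appendix~\ref{app:lower}. The first is the standard rare-event argument, and we include it to confirm that clipping does not evade it.

\begin{proposition}\label{prop:lbN}
Let $\delta\le\frac14$. For every method that uses $N$ samples and knows $p$, $L$ and $D_\star$, there is an instance on which, with probability greater than $\delta$, the error is $\Omega\big(LD_\star\min\{1,\ln(1/\delta)/N\}^{1-1/p}\big)$.
\end{proposition}

\begin{proposition}\label{prop:lbT}
Let $\delta\le\frac14$. For every method that knows $p$ and $L$ and makes at most $T$ queries in expectation on each instance, there is an instance with $D_\star\in[\lrho,\urho]$ on which, with probability greater than $\delta$, the error is $\Omega\big(LD_\star\min\{1,\beta/T\}^{1-1/p}\big)$.
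\end{proposition}

Thus Theorem~\ref{thm:query} and the Euclidean case of Theorem~\ref{thm:sample} are tight up to universal constants. Proposition~\ref{prop:lbT} concerns the query model of Section~\ref{sec:query}. It does not cover methods that read loss values or revisit samples.

\appendix

\section{Standard results}\label{app:known}

Both regret bounds below hold for every sequence $g_t$ and every $u\in\X_R$; see \cite[Chapters 4 and 7]{Ora}. We apply them with $g_t$ a subgradient of the $t$-th loss at $x_t$.

\paragraph{Adaptive SGD.} In the Euclidean norm, let $x_1=0$ and let $x_{t+1}$ be the projection onto $\X_R$ of $x_t-\sqrt2Rg_t/(\sum_{i\le t}\|g_i\|^2)^{1/2}$, where $0/0=0$. Then
\begin{equation}\label{eq:ada}
\sum_t\langle g_t,x_t-u\rangle\le3R\Big(\sum_t\|g_t\|^2\Big)^{1/2}.
\end{equation}

\paragraph{Dual averaging.} For $R,\eta>0$, let $x_t$ minimize $\eta\sum_{i<t}\langle g_i,x\rangle+R^2\omega(x/R)$ over $\X_R$. (For $R=0$ we set $x_t=0$.) Then
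\begin{equation}\label{eq:da}
\sum_t\langle g_t,x_t-u\rangle\le\frac{\kappa R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|_*^2 .
\end{equation}

\section{Concentration lemmas}

Call a random variable $\xi\ge0$ \emph{moderate} if $\E\xi^p\le L^p$. For the $t$-th term of an adapted sequence, this refers to the conditional expectation $\E_{t-1}$. By Assumption~\ref{as:2} and Jensen's inequality, $J(x;s)$ and $\bar J(x;s)$ are moderate for $x\in\X_{8D}$. In particular, $F$ is $L$-Lipschitz on $\X_{8D}$, and the output $(0,0)$ has error at most $LD_\star$.

Let $\lambda\ge\Lambda$, $G=n\lambda$ and $\mu=\Lambda/\lambda$. Since $(n\Lambda)^p=nL^p$, a moderate $\xi$ has $\E(\xi/G)^p\le\mu^p/n\le\mu/n$. Hence
\begin{equation}\label{eq:trunc}
\E\min\{\xi/G,1\}^2\le\mu/n,\qquad \E\,\xi\ind{\xi>G}\le G\mu/n=\Lambda .
\end{equation}

\begin{lemma}\label{lem:mean}
Let $n$ be an integer and let $X_1,\dots,X_n$ be adapted, with each $|X_t|$ moderate. Then $\E(\sum_tX_t^2)^{1/2}\le n\Lambda$ and $\E|\sum_t(X_t-\E_{t-1}X_t)|\le3n\Lambda$.
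\end{lemma}
\begin{proof}
The first expectation is at most $\E(\sum_t|X_t|^p)^{1/p}\le n^{1/p}L=n\Lambda$. For the second, split $X_t$ according to whether $|X_t|\le n\Lambda$, and apply \eqref{eq:trunc} with $\mu=1$. The centered sum of the small parts has second moment at most $(n\Lambda)^2$. The centered sum of the large parts has absolute mean at most $2n\Lambda$.
\end{proof}

\begin{lemma}\label{lem:bennett}
Let $N=nb$ and $\lambda\ge e\Lambda$. Let $X_1,\dots,X_N$ be adapted, with $|X_t|\le\min\{\xi_t/G,1\}$ for moderate $\xi_t$. Each of the following fails with probability at most $\mu^b$:
\[
\sum_t(X_t-\E_{t-1}X_t)\le2b,\qquad\sum_t(\E_{t-1}X_t-X_t)\le2b,\qquad\sum_tX_t^2\le3b .
\]
\end{lemma}
\begin{proof}
This is the Bennett--Freedman argument. By \eqref{eq:trunc}, $\E_{t-1}X_t^2\le\mu/n$. For $\theta\ge0$ and $|v|\le1$ we have $e^{\theta v}\le1+\theta v+e^\theta v^2$. With $\theta=\ln(1/\mu)$, this gives $\E_{t-1}e^{\theta(X_t-\E_{t-1}X_t)}\le e^{1/n}$. By Markov's inequality, the first bound fails with probability at most $e^b\mu^{2b}\le\mu^b$. For the other two, apply the first to $-X_t$ and to $X_t^2$, and use $\sum_t\E_{t-1}X_t^2\le b$.
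\end{proof}

\begin{lemma}\label{lem:ucb}
If $v_1,\dots,v_k\in[-c,c]$ are i.i.d., then $\P(\UCB_b(v;c)<\E v_1)\le e^{-b}$.
\end{lemma}
\begin{proof}
Assume $c>0$ and let $w_i=v_i/(2c)$. Since $e^{-w-w^2}\le1-w$ for $|w|\le\frac12$, we have $\E\exp(k\E w_1-\sum_i(w_i+w_i^2))\le1$. The event in question is that the exponent exceeds $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
(a) By exchangeability, the last trial has $\sigma>\bar\sigma$ with probability at most $1/(M+1)$. Now condition on $\bar\sigma$. In the last trial, let
\[
I_t=\mathbf 1\Big\{\sum_{i\le t}\big(Z(x_i;s_i)+Z(x_i;s'_i)\big)^2\le\bar\sigma^2\Big\},\qquad\Delta_t=I_t\,(d_t-f(x_t;s_t)).
\]
Then $\sum_t\Delta_t^2\le\bar\sigma^2$ surely. Averaging $\Delta_t$ over $\theta$ gives $I_t(f(x_t;s'_t)-f(x_t;s_t))$, which changes sign when $s_t$ and $s'_t$ are swapped. So the $\Delta_t$ are martingale differences, and Chebyshev's inequality gives $\P(\sum_t\Delta_t>M\bar\sigma)\le1/M^2$.

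Outside these two events every $I_t$ equals $1$. Convexity and \eqref{eq:ada} then give
\[
n\,\mathrm{Low}(R)\le\sum_tf(x_t;s_t)-3R\Gamma\le\sum_tf(x_\star;s_t).
\]
By Lemma~\ref{lem:mean} and Markov's inequality, the last sum exceeds $nF_\star+3Mn\Lambda D_\star$ with probability at most $1/M$. The total failure probability is at most $3/M=0.01$.

(b) Since $F(x_t)\ge\varphi(R)$,
\[
\varphi(R)-\mathrm{Low}(R)\le\frac1n\Big(\Big|\sum_t(d_t-F(x_t))\Big|+3R\Gamma+M\bar\sigma\Big).
\]
Lemma~\ref{lem:mean} gives $\E\Gamma\le n\Lambda$ and $\E\bar\sigma\le M\E\sigma\le2Mn\Lambda R$. With its second part, the right side has mean at most $(6+2M^2)\Lambda R\le\gamma R/100$. Apply Markov's inequality.

(c) This is Lemma~\ref{lem:ucb}, as $e^{-5}<0.01$.

(d) Let $(x,c)=\mathrm{Cand}(R)$. Taking expectations in \eqref{eq:ada} and using convexity gives $\E F(x)-\varphi(R)\le3\Lambda R$. Lemma~\ref{lem:mean} gives $\E c\le Mn\Lambda R$. By exchangeability given $x$, the batch drawn by $\mathrm{Up}$ has $\sum_iZ(x;s_i)^2\le c^2$, except with probability $1/(M+1)$. On that event nothing in the batch is clipped and $\sum_iv_i^2\le c^2$. Therefore
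\[
\mathrm{Up}(x,c)-\varphi(R)\le(F(x)-\varphi(R))+\Big|\frac1n\sum_i\hat f_\infty(x;s_i)-F(x)\Big|+\frac{11c}n .
\]
The right side is nonnegative and has mean at most $(6+11M)\Lambda R\le\gamma R/200$. The failure probability is at most $1/301+1/200<0.01$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Suppose first that $k\ge1$ and $R_{k-1}\ge D_\star$. With positive probability, the audit is heads while parts (a) and (c) of Lemma~\ref{lem:cert} both hold. Hence $F_c(x)\le F_\star+\gamma D_\star$.

Otherwise $R_k\le2\Dbar$. The same argument with parts (c) and (d) gives
\[
F_c(x)\le\varphi(R_k)+\gamma R_k .
\]
This suffices if $R_k\ge D_\star$, so assume $R_k<D_\star$. Then $k<K$ and $R_j<2D_\star$. Also $j\ge1$, because $\pi_0=1$. With positive probability, coin $j$ is tails while parts (b) and (d) both hold. Hence
\[
\varphi(R_{j-1})-\gamma R_{j-1}<\varphi(R_j)+\gamma R_j .
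\]
The chord of $\varphi$ over $[R_{j-1},R_j]$ thus has slope at least $-3\gamma$. By convexity, so does the chord over $[R_{j-1},2D_\star]$. We conclude that $\varphi(R_k)\le\varphi(R_{j-1})\le F_\star+6\gamma D_\star$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
To \emph{read} coin $i$, take the majority of a constant number of flips. Choose the constant so that, whenever $\pi_i\notin(0.4,0.6)$, the reading is the likelier side with probability at least $1-1/300$.

Maintain a stack of intervals, initially holding $[0,K+1]$. In one step, take the top interval $[l,r]$, let $i=\lfloor(l+r)/2\rfloor$, and read $l$, $i$ and $r$. Then act as follows.
\begin{itemize}
\item If $l$ reads tails or $r$ reads heads, pop. This never happens to $[0,K+1]$.
\item Otherwise, if $r=l+1$, push a copy of $[l,r]$.
\item Otherwise, push $[i,r]$ if $i$ reads heads, and $[l,i]$ if it reads tails.
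\end{itemize}
Run $t=2H$ steps, where $H=\lceil\log_2(K+1)\rceil$. With probability $\frac12$, return $(l,l+1)$ for the final top interval. Otherwise pick one of the $3t$ readings uniformly, let $i$ be its coin, and return $k=j=\min\{i,K\}$.

Call a step \emph{ambiguous} if it reads a coin with $\pi_i\in(0.4,0.6)$. Call it \emph{faulty} if it is not ambiguous and some reading is the less likely side. The expected number of faulty steps is at most $t/100$. So with probability at least $0.92$ there are at most $t/8$ of them, which we now assume.

If more than $t/8$ steps are ambiguous, the second output rule succeeds with probability at least $1/24$. Otherwise, call $[l,r]$ \emph{valid} if $\pi_l\ge\frac12>\pi_r$, and consider the number of valid stack entries minus the number of invalid ones. A step that is neither ambiguous nor faulty pushes a valid interval or pops an invalid one, so it raises this count by one. Any other step lowers it by at most one. The final count is thus at least $1+t/2=H+1$. At most $H$ entries have length greater than one, so the stack contains a valid interval of length one. All entries above it are copies of it, and the first output rule succeeds.

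The overall success probability is at least $0.92/48>1/60$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query} and Corollary~\ref{cor:cap}]
If $n=0$, then $T=O(\beta)$ and the bound $LD_\star$ suffices. Let $n\ge1$.

Fix $k$. Let $U,U'$ be independent copies of $\mathrm{Up}(\mathrm{Cand}(R_k))$, and let $A=\mathrm{Low}(R_{k-1})$. For $z=\mathrm{Cand}(R_k)$, symmetry gives
\[
\E q_k(z)=\P(U\le\min\{A,U'\})\ge\tfrac12\P(\min\{U,U'\}\le A)\ge\pi_k/2 .
\]
So if $\pi_k\ge0.4$, then $q_k(z)\ge0.1$ with probability at least $0.1$.

By Hoeffding's inequality, a frequency over $B$ flips deviates from its mean by at least $0.03$ in a given direction with probability at most $e^{-0.0018B}\le\delta/1200$. Together with Lemma~\ref{lem:search}, this shows that a round returns with probability at least $\frac1{60}\cdot\frac1{10}\cdot\frac12=\frac1{1200}$. It also shows that the probability that a round returns while $q_k(z)\le0.03$ or $\pi_j\ge0.98$ is at most $\delta/1200$.

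The rounds are i.i.d. Their expected number is at most $1200$, which gives the query bound. With probability at least $1-\delta$, the returning round meets the hypotheses of Lemma~\ref{lem:sound}. The error is then at most $7\gamma\Dbar=O(L\Dbar n^{1/p-1})$, and $n=\Omega(T/\beta)$.

For the corollary, return $(0,0)$ after $r=\lceil1200\ln(1/\delta)\rceil$ unsuccessful rounds, and take $n=\lfloor T/(rC_0\beta)\rfloor$. All $r$ rounds are unsuccessful with probability at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\subsection{A fixed scale}

In this subsection we fix $\lambda\ge e\Lambda$, $G=n\lambda$ and $\mu=\Lambda/\lambda$. Let $F^G=\E f^G$ and $\phi(r)=\min_{\X_r}F^G$. Since $\X$ is convex and contains $0$, both $\phi$ and $\hat\phi_S$ are convex, nonincreasing and $G$-Lipschitz on $[0,\infty)$.

If $x\in\X$ and $\|\nabla f(x;s)\|_*\le G$, then the tangent plane at $x$ attains the supremum defining $\tilde f(x;s)$. So $\nabla f(x;s)$ is a subgradient of $f^G(\cdot;s)$ at $x$, and we denote it by $g(x;s)$. At other points, let $g(x;s)$ be any subgradient of $f^G(\cdot;s)$ on $\R^d$. Dual averaging uses these subgradients. They satisfy
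\[
\|g\|_*\le\min\{J,G\},\qquad\|g-\nabla f\|_*\le2J\,\ind{J>G}.
\]
Integrating along the segment from $0$ to $x\in\X_{8D}$ and using \eqref{eq:trunc} gives
\begin{equation}\label{eq:env}
|f^G(x;s)|\le\|x\|\min\{\bar J(x;s),G\},\qquad|F^G(x)-F(x)|\le2\Lambda\|x\|\le\lambda\|x\| .
\end{equation}

\begin{lemma}\label{lem:radius}
Fix $R\in[0,8D]$. Let $S$ be a batch of $N$ samples, and let $\bar x$ be the average iterate of dual averaging on $\X_R$ with step size $R/G$ and losses $f^G(\cdot;s)$, $s\in S$. With probability at least $1-3\mu^b$,
\[
\phi(R)\le F^G(\bar x)\le\hat\phi_S(R)+4\lambda R\le\phi(R)+6\lambda R .
\]
In particular, $-4\lambda R\le\hat\phi_S(R)-\phi(R)\le2\lambda R$.
\end{lemma}
\begin{proof}
Assume $R>0$, and let $u$ minimize $F^G$ on $\X_R$. Apply Lemma~\ref{lem:bennett} to the sequences $\|g(x_t;s_t)\|_*/G$, $f^G(x_t;s_t)/(GR)$ and $f^G(u;s_t)/(GR)$. Since $bG/N=\lambda$, with probability at least $1-3\mu^b$ we have $\sum_t\|g(x_t;s_t)\|_*^2\le3bG^2$ and
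\[
\frac1N\sum_tF^G(x_t)\le\frac1N\sum_tf^G(x_t;s_t)+2\lambda R,\qquad\hat\phi_S(R)\le\frac1N\sum_tf^G(u;s_t)\le\phi(R)+2\lambda R .
\]
By \eqref{eq:da}, the regret is at most $GR(\kappa+3b)/2\le2bGR$. Hence $\frac1N\sum_tf^G(x_t;s_t)\le\hat\phi_S(R)+2\lambda R$. Convexity of $F^G$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:cand}
With probability at least $1-15\mu^b$, the candidate $x$ for the guess $\lambda$ satisfies $\|x\|\le8D$ and $F(x)+9\lambda\|x\|\le\Psi(100\lambda)$.
\end{lemma}
\begin{proof}
Let $H_a(r)=\phi(r)+a\lambda r$ and $\hat H(r)=\hat\phi_{S_1}(r)+75\lambda r$. By \eqref{eq:env}, $\phi(D)\le F_\star+\lambda D$ and $\phi(2D)\ge F_\star-2\lambda D$. So $H_{64}(2D)>H_{64}(D)$, and by convexity $H_{64}$ has a minimizer $r_2<2D$. It follows that $H_{84}$ has a minimizer $r_1\le r_2$. As in \cite{Law}, we bracket the empirical radius by these two population radii.

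\emph{Upper bound on $\hat r$.} Fix $r\in(r_2,2D]$, so that $H_{64}(2r)\ge H_{64}(r)$. By Lemma~\ref{lem:radius} at $r$ and $2r$, with probability at least $1-6\mu^b$,
\[
\hat H(2r)-\hat H(r)\ge(75-64-8-2)\lambda r>0 .
\]
In that case $\hat H$ has minimizers, and all of them are less than $2r$. This last event shrinks as $r$ decreases. Letting $r\downarrow r_2$ shows that, with probability at least $1-6\mu^b$, the radius $\hat r$ minimizes $\hat H$ and $\hat r\le2r_2$.

\emph{Lower bound on $\hat r$.} Suppose $r_1>0$. We have $H_{84}(r_1/2)\ge H_{84}(r_1)$. By Lemma~\ref{lem:radius} at $r_1/2$ and $r_1$, with probability at least $1-6\mu^b$,
\[
\hat H(r_1/2)-\hat H(r_1)\ge(84-75-4-4)\lambda r_1/2>0 .
\]
Then every minimizer of $\hat H$ is at least $r_1/2$. This is also true if $r_1=0$.

\emph{Conclusion.} On these events $R=2\hat r\in[r_1,4r_2]$, so $R\le8D$. Condition on $S_1$ and apply Lemma~\ref{lem:radius} to $S_2$. Except with probability $3\mu^b$, we get $F^G(x)\le\phi(R)+6\lambda R$. Let $r'=\min\{R,r_2\}$, so that $r'\in[r_1,r_2]$ and $r'\le R\le4r'$. By \eqref{eq:env}, and because $H_{64}$ is nonincreasing on $[0,r_2]$,
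\[
F(x)+9\lambda\|x\|\le\phi(R)+16\lambda R\le H_{64}(r')\le H_{64}(r_1)\le H_{84}(r_1).
\]
For every $u\in\X_D$ we have $H_{84}(r_1)\le H_{84}(\|u\|)\le F(u)+85\lambda\|u\|$. The minimum defining $\Psi$ is attained in $\X_D$, since $x_\star$ does better than every point of larger norm. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
Condition on batches $S_1,S_2$ for which the conclusion of Lemma~\ref{lem:cand} holds. It suffices to show that, except with probability $3\mu^b$,
\begin{equation}\label{eq:score}
F(x)+\lambda\|x\|\le V\le F(x)+9\lambda\|x\| .
\end{equation}
If $x=0$, all three terms vanish. Otherwise $c=G\|x\|>0$. Since $Z\le\|x\|\bar J$, \eqref{eq:clip} and \eqref{eq:trunc} give
\[
|f_c(x;s)|/c\le\min\{\bar J(x;s)/G,1\},\qquad|F_c(x)-F(x)|\le2\Lambda\|x\|\le\lambda\|x\| .
\]
Apply all three parts of Lemma~\ref{lem:bennett} to $f_c(x;s)/c$, $s\in S_3$. As $bc/N=\lambda\|x\|$, the $\UCB$ term of $V$ lies between $F_c(x)$ and $F_c(x)+(2+2+\frac32)\lambda\|x\|$. This proves \eqref{eq:score}.
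\end{proof}

\subsection{The descent}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We must bound the error by $3\cdot10^4\Lambda D_\star$. If $n<4$, the error is at most $LD_\star\le2\Lambda D_\star$, so let $n\ge4$. Let $j_\star$ be the least integer with $\lambda_{j_\star}\ge e\Lambda$. Set $G_\star=n\lambda_{j_\star}$ and
\[
\tau=\Psi(\lambda_{j_\star+1})\le F_\star+10^4e\Lambda D_\star .
\]
Call an index $j\le j_\star$ \emph{bad} if $F_{c_j}(x_j)>\tau$. Let $j_\dagger$ be the largest bad index, if there is one. Since $\tau$ is deterministic, $j_\dagger$ is a function of $S_1$ and $S_2$. Finally, let
\[
X(s)=-\frac{\langle\nabla f(0;s),x_\star\rangle}{G_\star D_\star}\,\ind{\|\nabla f(0;s)\|_*\le G_\star},
\]
with $X=0$ if $D_\star=0$. Consider four events.
\begin{enumerate}
\item[(E1)] $\Psi(\lambda_j)\le V_j\le\Psi(\lambda_{j+1})$ for all $j\ge j_\star$. By Proposition~\ref{prop:sandwich}, this fails with probability at most $18e^{-b}\sum_{i\ge0}100^{-ib}\le19e^{-b}$.
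\item[(E2)] If $j_\dagger$ exists, then $V_{j_\dagger}>\tau$. By Lemma~\ref{lem:ucb}, applied conditionally on $S_1$ and $S_2$, this fails with probability at most $e^{-b}$.
\item[(E3)] At most $3b$ of the $a_i$ exceed $G_\star$, and hence $\hat a\le G_\star$. By Lemma~\ref{lem:bennett} for the variables $\ind{\|\nabla f(0;s)\|_*>G_\star}$, this fails with probability at most $e^{-b}$.
\item[(E4)] $N\,\E X\le\sum_{s\in S_1}X(s)+2b$. By Lemma~\ref{lem:bennett}, this fails with probability at most $e^{-b}$.
\end{enumerate}
All four hold with probability at least $1-22e^{-b}\ge1-\delta$. Assume that they do.

Suppose $\hat a=0$. Then at most $3b$ terms of the sum in (E4) are nonzero, and each is at most $1$. So $\E X\le5/n$. By convexity and \eqref{eq:trunc}, the output $(0,0)$ has error
\[
-F_\star\le-\E\langle\nabla f(0;s),x_\star\rangle\le G_\star D_\star\E X+\Lambda D_\star\le6\lambda_{j_\star}D_\star\le600e\Lambda D_\star .
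\]

Now suppose $\hat a>0$. The loop then terminates, at some index $\hat\jmath$. If $\lambda_j\ge a_1$, then for $G=n\lambda_j$ and every $s\in S_1$, the vector $\nabla f(0;s)$ is a subgradient of $f^G(\cdot;s)$ at $0$. This gives $\hat\phi_{S_1}(r)\ge-\lambda_jr$, and so $\hat r=0$ and $V_j=0$. The scores therefore vanish at and above the starting index. Together with the loop condition, this yields
\begin{equation}\label{eq:chain}
V_{\hat\jmath}\le V_{\hat\jmath+1}\le V_{\hat\jmath+2}\le\cdots .
\end{equation}
The loop cannot stop at any $j>j_\star$, since there $n\lambda_j>\hat a$ by (E3) and $V_{j-1}\le\Psi(\lambda_j)\le V_j$ by (E1). Hence $\hat\jmath\le j_\star$.

If $\hat\jmath$ were bad, we would have $\hat\jmath\le j_\dagger\le j_\star$. Then \eqref{eq:chain} and (E1) would give $V_{j_\dagger}\le V_{j_\star}\le\tau$, contradicting (E2). So $F_{c_{\hat\jmath}}(x_{\hat\jmath})\le\tau$, as required.
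\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

In both constructions a sample is \emph{active} with probability $q$. An active sample has $m(x;s)=ax$ with $a=Lq^{-1/p}$. An inactive sample has zero model and zero loss. Thus $\E J^p=L^p$, and an output $(x,c)$ makes the same prediction on every active sample.

\begin{proof}[Proof of Proposition~\ref{prop:lbN}]
Let $q=\frac12\min\{1,\ln(1/(3\delta))/N\}$. Consider two instances, with active losses $|y-aD_\star|$ and $|y+aD_\star|$. Both have $F_\star=0$, and every prediction has error at least $qaD_\star=LD_\star q^{1-1/p}$ on one of them. With probability $(1-q)^N\ge e^{-2qN}\ge3\delta$, no sample is active. Given this event, the output has the same law under both instances. So on one of them the error is at least $LD_\star q^{1-1/p}$ with probability at least $3\delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lbT}]
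Let $\mathcal R=\{\pm3^k\lrho:k=0,1,\dots,\lfloor\log_3(\urho/\lrho)\rfloor\}$ and $\beta'=\ln((|\mathcal R|-1)/\delta)$. Then $\beta'=\Theta(\beta)$ and $\beta'\ge\ln4$. Let $q=\min\{1,\beta'/(5T)\}$.

In instance $r\in\mathcal R$, the active loss is $y$, $-y$ or $|y-ar|$, with probabilities $\frac14$, $\frac14$ and $\frac12$. Then $D_\star=|r|$, and the prediction $ax'$ has error $qa|x'-r|/2$. Let $E_r$ be the event $|x'-r|<|r|/2$. These events are disjoint. Outside $E_r$, the error on instance $r$ is at least $\frac14LD_\star q^{1-1/p}$.

Let $\P_r$ be the law of the transcript and output under instance $r$, and suppose that $\P_r(E_r)\ge1-\delta$ for all $r$. Fix $r'$. By disjointness, some $r\ne r'$ has $\P_{r'}(E_r)\le e^{-\beta'}$. The data processing inequality gives
\[
\mathrm{KL}(\P_r\|\P_{r'})\ge(1-\delta)\beta'-\ln2\ge\beta'/4 .
\]
On the other hand, an answer depends on the instance only through the loss derivative of an active sample. That derivative is $\pm1$, and it equals $+1$ with probability $\frac14$ or $\frac34$. Each query therefore contributes at most $\frac q2\ln3\le q$ to the divergence. By the chain rule, $\mathrm{KL}(\P_r\|\P_{r'})$ is at most $q$ times the expected number of queries under $\P_r$. It is thus at most $qT\le\beta'/5$, a contradiction.
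\end{proof}

\end{document}
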